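# When Is an Optimal Barrier a Perturbation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens to the parameter of a self-concordant barrier when the barrier must be generated by a random linear perturbation, as in the SC-FTPL algorithm for linear bandits. The best barrier parameter of a $d$-dimensional polytope is always $d$. We prove that a perturbation attains this value only on products of simplices of bounded dimension. The entropic barrier of a polytope is generated by a perturbation if and only if the polytope is a product of segments and triangles, and the same holds for the universal barrier. Elsewhere the loss can be large: the best parameter of a perturbation is exactly $d(d+1)/2$ on the permutahedron, and at least $2^{d/2}$ on an explicit 0/1 polytope that allows linear optimization in linear time.

## 1. Introduction

We study the relation between two ways of stabilizing an online learner. *Follow-the-Regularized-Leader* (FTRL) adds a convex penalty to the cumulative loss, whereas *Follow-the-Perturbed-Leader* (FTPL) adds a random linear function (Kalai and Vempala, 2005). Every perturbation induces a regularizer (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). The converse fails on the probability simplex, both for the logarithmic barrier with at least four vertices (Hofbauer and Sandholm, 2002) and for the Tsallis entropy (Kim and Tewari, 2019).

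In linear bandits, self-concordant barriers are a standard choice of regularizer (Abernethy et al., 2012). Their quality is measured by a parameter $\vartheta$. Lévy, Valeau, Akhavan and Rebeschini (2025) introduced *self-concordant perturbations*, whose induced regularizer is such a barrier. They constructed one with $\vartheta=d$ on the hypercube and one with $\vartheta=1$ on the Euclidean ball. The first reproduces the entropic barrier, and they asked whether that barrier can always be reproduced.

More recently, Wei (2026) obtained $\sqrt n$ regret on general action sets using perturbations that adapt to the data. He also showed that short edges prevent a fixed perturbation from controlling the Hessian of its potential by the covariance of its actions. This obstruction depends on edge lengths, so it says little about polytopes with 0/1 vertices.

In both examples of Lévy et al., the parameter is the smallest that *any* barrier on the body can have. We ask whether this is typical: **on which polytopes is the best perturbation as good as the best barrier, and how much worse can it be?** The question also has an interpretation in linear programming. For a fixed perturbation $\xi$, the maximizer of $\xi+\lambda u$ follows a parametric simplex path as $\lambda$ grows. A self-concordant perturbation thus writes every central path as an average of simplex paths.

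Our contributions are as follows.

1. We classify the polytopes whose entropic or universal barrier comes from a perturbation. They are the products of segments and triangles. This answers the question of Lévy et al. negatively, and identifies every polytope on which the answer is positive.
2. We prove that no perturbation attains $\vartheta=d$ on a polytope, whichever barrier it induces, unless the polytope is a product of simplices of bounded dimension.
3. We compute the best parameter on the permutahedron, and give an exponential separation between barriers and perturbations on a 0/1 polytope.

The main tool is a finite measure on the sphere that records the directions in which the perturbation is large. It assigns a mass to every face. The mass increases by at least one with each dimension, and by at most $\vartheta$ in total. The classification follows from the equality case. The positive result for triangles rests on a separate observation: no conic is tangent to the graph of the exponential at three points.

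Sections 2 and 3 give the setting and the results. Section 4 constructs the tail measure, and Section 5 treats the equality case. Section 6 studies specific action sets, and Section 7 lists open questions. The longer proofs are in the appendices.

## 2. Problem Setting

Let $K\subset\mathbb R^d$ be a convex body, with support function $\phi_K$. A *$\vartheta$-self-concordant barrier* is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}K$ that diverges at the boundary and satisfies
$$|D^3\mathcal R[h,h,h]|\le2\,(D^2\mathcal R[h,h])^{3/2},\qquad (D\mathcal R[h])^2\le\vartheta\, D^2\mathcal R[h,h].$$
We use the following facts from Nesterov and Nemirovskii (1994, Chapter 2). Self-concordance with a positive definite Hessian is preserved by Fenchel conjugation. The second inequality is equivalent to $\theta^\top\nabla^2\mathcal R^*(\theta)\theta\le\vartheta$. For $x=\nabla\mathcal R^*(\theta)$ and all $u$,
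$$u^\top\nabla^2\mathcal R^*(\theta)u\le\big(\phi_K(u)-\langle u,x\rangle\big)^2,\qquad \phi_K(\theta)-\langle\theta,x\rangle\le\vartheta.\tag{1}$$
These are the inclusion of the Dikin ellipsoid in $K$ and the duality gap bound.

The *entropic barrier* (Bubeck and Eldan, 2015) is defined by $\mathcal R^*(\theta)=\ln\int_Ke^{\langle\theta,x\rangle}dx$. The *universal barrier* is $\mathcal R(x)=\ln\operatorname{vol}((K-x)^\circ)$. Both are $d$-self-concordant (Chewi, 2023; Lee and Yue, 2021), and no polytope admits a smaller parameter (Nesterov and Nemirovskii, 1994, Section 2.3). The *logarithmic barrier* of a polytope is $-\sum_i\ln\ell_i$, where the $\ell_i\ge0$ are its facet inequalities. A $d$-dimensional polytope is *simple* if every vertex lies on exactly $d$ edges. Products of polytopes are always understood up to affine isomorphism.

**Definition 1 (Lévy et al., 2025).** An absolutely continuous distribution $\mathcal D$ on $\mathbb R^d$ *replicates* $\mathcal R$ if
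$$\nabla\mathcal R^*(\theta)=\mathbb E_{\xi\sim\mathcal D}[\nabla\phi_K(\theta+\xi)]\qquad\text{for all }\theta.$$
It is a *$\vartheta$-self-concordant perturbation* if it replicates a $\vartheta$-self-concordant barrier.

We write $\vartheta_{\rm p}(K)$ for the infimum of such $\vartheta$, with $\inf\emptyset=\infty$. It is an affine invariant.

In the linear bandit problem, losses $y_1,\dots,y_n$ satisfy $|\langle y_t,a\rangle|\le1$ on $K$. The SC-FTPL algorithm draws $\xi_t\sim\mathcal D$, plays $a_t=\nabla\phi_K(\xi_t-\eta\sum_{s<t}\hat y_s)$, and sets $\hat y_t=Q_t^{-1}a_t\langle y_t,a_t\rangle$, where $Q_t=\mathbb E_{t-1}[a_ta_t^\top]$. Its regret is $R_n=\max_{u\in K}\mathbb E\sum_t\langle y_t,a_t-u\rangle$.

## 3. Main Results

We begin with the classical barriers.

**Theorem 2 (Replicable barriers).** *For a $d$-dimensional polytope $K$, the following are equivalent.*

1. *The entropic barrier of $K$ can be replicated.*
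2. *The universal barrier of $K$ can be replicated.*
3. *$K$ is simple and its logarithmic barrier can be replicated.*
4. *$K$ is a product of segments and triangles.*

Most of this rigidity does not depend on the choice of barrier.

**Theorem 3 (Optimal parameter).** *There is a set $\mathcal S$, with $\{1,2\}\subseteq\mathcal S\subseteq\{1,\dots,299\}$, such that a $d$-dimensional polytope admits a $d$-self-concordant perturbation if and only if it is a product of simplices whose dimensions lie in $\mathcal S$.*

*Moreover, if a polytope $K$ is not a product of simplices, then there is $\varepsilon>0$ such that $\vartheta_{\rm p}(K')\ge d+\varepsilon$ for every convex body $K'$ within Hausdorff distance $\varepsilon$ of $K$.*

We do not determine which of the dimensions $3,\dots,299$ belong to $\mathcal S$. For $d\ge2$, the polytopes that are not products of simplices are dense among convex bodies. The entropic barrier therefore fails to be replicable on an open dense set of bodies, which includes smooth bodies of positive curvature.

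**Theorem 4 (Size of the gap).**

1. *The $d$-dimensional permutahedron has $\vartheta_{\rm p}=d(d+1)/2$, attained by independent Cauchy variables.*
2. *For $d=2k$, the polytope*
$$P_k=\operatorname{conv}\{(v,w)\in\{0,1\}^k\times\{0,1\}^k:\ \|v-w\|_1\le1\}$$
*has $\vartheta_{\rm p}(P_k)\ge2^{d/2}$.*

The edges of $P_k$ have lengths between $1$ and $\sqrt d$, so short edges play no role. A linear function is maximized over $P_k$ in time $O(d)$: choose the best point with $v=w$, then make the best modification at a single position.

Theorems 3 and 4 bound the parameter and are not lower bounds on regret. On the positive side, the hypercube guarantee of Lévy et al. extends to every polytope in Theorem 2.

**Corollary 5 (Regret).** *Let $K$ be a product of segments and triangles with centroid $0$, and let $n/\ln n\ge144d$. Run SC-FTPL with $\eta=\sqrt{\ln n/n}$ and with independent perturbations replicating the entropic barriers of the factors. Then $R_n\le2d\sqrt{n\ln n}+2$.*

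This matches the general rate obtained with explicit exploration by Bubeck et al. (2012). The proof is in Appendix D.

## 4. The Tail Measure of a Perturbation

### 4.1 Admissible Distributions

For a compact convex set $G$, let $a_G(z)$ be the maximizer of $\langle z,\cdot\rangle$ on $G$ when it is unique. Define the mean action and its slack in direction $u$ by
$$x_G(\theta)=\mathbb E[a_G(\theta+\xi)],\qquad s_G(u;\theta)=\phi_G(u)-\langle u,x_G(\theta)\rangle.$$
Our lower bounds use only two consequences of self-concordance.

**Definition 6.** A distribution is *$\vartheta$-admissible* for $K$ if, for all $\theta,u\in\mathbb R^d$ and $t\ge0$, the point $a_K(\theta+\xi)$ is almost surely well defined and
$$s_K(u;\theta+tu)\ge\frac{s_K(u;\theta)}{1+t\,s_K(u;\theta)},\qquad s_K(\theta;\theta)\le\vartheta.\tag{2}$$

**Lemma 7.**

1. *A $\vartheta$-self-concordant perturbation is $\vartheta$-admissible.*
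2. *A $\vartheta$-admissible distribution satisfies $\mathbb P(\|\xi\|>t)\le C\vartheta/t$, where $C$ depends only on $d$ and on inner and outer radii of $K$.*
3. *If $K_j$ has a $\vartheta_j$-self-concordant perturbation, $K_j\to K$ and $\vartheta_j\to\vartheta$, then the convex body $K$ has a $\vartheta$-admissible distribution.*

For the rest of Sections 4 and 5, $K$ is a polytope and $\mathcal D$ is $\vartheta$-admissible. Faces are nonempty and include $K$ itself. Both inequalities in (2) pass to faces, and the second one improves.

**Lemma 8.** *Let $G$ be a face of $K$. If $u$ is not constant on $G$, then $s_G(u;\cdot)>0$ and*
$$\frac1{s_G(u;\theta+tu)}\le\frac1{s_G(u;\theta)}+t\qquad(t\ge0).\tag{3}$$
*Moreover, $s_G(\theta;\theta)\le\vartheta-d+\dim G$.*

Both lemmas are proved in Appendix A.

### 4.2 The Mass of a Face

By Lemma 7, $\mathbb E[\|\xi\|\mathbf 1\{\|\xi\|\le R\}]=O(\ln R)$. The measures
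$$\sigma_R(A)=\frac1{\ln R}\,\mathbb E\Big[\|\xi\|\,\mathbf 1\{0<\|\xi\|\le R,\ \xi/\|\xi\|\in A\}\Big]$$
on the unit sphere therefore have bounded total mass as $R\to\infty$. Fix a sequence $R_j\to\infty$ along which they converge weakly, and call the limit $\sigma$ the *tail measure*. No regularity of the tail is assumed. The *mass* of a face is
$$m(G)=\int\phi_G\,d\sigma.$$

We will use an elementary fact about a polytope $G$. If $F$ is the set of maximizers of $w$ on $G$, then for some $C\ge1$,
$$\operatorname{argmax}_G\langle z+\lambda w,\cdot\rangle=\operatorname{argmax}_F\langle z,\cdot\rangle\qquad\text{whenever }\lambda>C\|z\|.\tag{4}$$

**Lemma 9.** *Suppose that every maximizer of $\theta$ on a face $G$ also maximizes $u$ on $G$. Let $\Lambda$ be continuous and positively homogeneous, and suppose that*
$$\Lambda(\omega)=\int_0^\infty\big[\phi_G(u)-\langle u,a_G(\omega+\lambda\theta)\rangle\big]\,d\lambda$$
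*whenever the integrand is defined for almost every $\lambda$. Then*
$$\int\Lambda\,d\sigma=\lim_j\frac1{\ln R_j}\int_0^{R_j}s_G(u;\lambda\theta)\,d\lambda.$$

*Proof.* By Fubini's theorem, the formula for $\Lambda(\xi)$ holds almost surely. Its integrand is bounded and, by (4), vanishes for $\lambda>C\|\xi\|$. Compare its integral over $[0,R]$ with $\Lambda(\xi)\mathbf 1\{\|\xi\|\le R\}$. The two agree when $\|\xi\|\le R/C$, and they always differ by $O(R)$. Their expectations thus differ by $O(1)$, by Lemma 7. Divide by $\ln R$ and use the weak convergence of $\sigma_{R_j}$. ∎

**Proposition 10.** *For faces $F\subsetneq G$ and every vertex $v$,*
$$m(G)-m(F)\ge1,\qquad m(K)-m(v)\le\vartheta.$$

*Proof.* Let $u$ expose $F$ in $G$, and take $\theta=u$ in Lemma 9. The integrand is the derivative of $\lambda\phi_G(u)-\phi_G(\omega+\lambda u)$. By (4), $\Lambda=\phi_G-\phi_F$, so
$$m(G)-m(F)=\lim_j\frac1{\ln R_j}\int_0^{R_j}s_G(u;\lambda u)\,d\lambda.\tag{5}$$
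By (3), $s_G(u;\lambda u)\ge1/(\lambda+c)$ for some constant $c$. For $G=K$, the integrand is bounded and, by (2), at most $\vartheta/\lambda$. ∎

## 5. From the Tail Measure to Products of Simplices

Summing Proposition 10 along a complete flag of faces gives $d\le m(K)-m(v)\le\vartheta$. This recovers the lower bound of Nesterov and Nemirovskii for replicable barriers.

Call $\mathcal D$ *tight* if $m(K)-m(v)=d$ at every vertex. This holds in particular when $\vartheta=d$. Any two nested faces lie in a complete flag, so tightness gives $m(G)-m(F)=\dim G-\dim F$. In particular, every edge $[v,v+f]$ satisfies
$$\int\langle f,\omega\rangle_+\,d\sigma(\omega)=1.\tag{6}$$
Hence parallel edges have equal lengths.

**Proposition 11.** *A polytope with a tight admissible distribution is a product of simplices.*

This follows from the next three lemmas.

**Lemma 12.** *If $\mathcal D$ is tight, every two-dimensional face is a triangle or a parallelogram.*

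*Proof sketch.* Tilt the outer normal of an edge by a small amount in either direction. If the polygon widens away from the edge, then (3) forces the limiting slack to have a convex kink at zero tilt. Computing the same slack from $\sigma$ shows that any kink is concave. So the two angles at the ends of each edge sum to at most $\pi$. The full proof is in Appendix B.1.

**Lemma 13.** *If $\mathcal D$ is tight, then $K$ is simple.*

*Proof.* Call an edge $[v,v+f]$ *improving* at $v$ if $\langle f,\omega\rangle>0$. For a triangular face with vertices $v,v+f,v+f'$, tightness gives
$$\int\max(\langle f,\omega\rangle_+,\langle f',\omega\rangle_+)\,d\sigma=2.$$
By (6), the integral of the minimum is zero. Thus, for $\sigma$-almost every $\omega$, no triangle contains two edges that are improving at the same vertex. Fix such an $\omega$.

We claim that all maximal improving paths from a vertex $v$ use the same multiset $\mathcal M(v)$ of edge vectors. We use downward induction on $\langle v,\omega\rangle$, as in the diamond lemma of Newman (1942). Suppose that $f$ and $f'$ are improving at $v$ and lie in a common two-dimensional face. By Lemma 12 this face is a parallelogram. The induction hypothesis then gives
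$$\{f\}\uplus\mathcal M(v+f)=\{f,f'\}\uplus\mathcal M(v+f+f')=\{f'\}\uplus\mathcal M(v+f').$$

Any two improving edges at $v$ are linked by a chain of such pairs. Indeed, they correspond to the vertices of the vertex figure at which an affine function is positive. From each of these, an increasing path reaches the face on which that function is largest, and the graph of that face is connected. This proves the claim.

A maximal improving path ends at a maximizer of $\omega$, and each improving edge at $v$ occurs in $\mathcal M(v)$. Therefore
$$\phi_K(\omega)-\langle v,\omega\rangle=\sum_{f\in\mathcal M(v)}\langle f,\omega\rangle\ \ge\sum_{[v,v+f]\text{ an edge}}\langle f,\omega\rangle_+.$$
Integrating and using (6) shows that at most $d$ edges meet at $v$. ∎

**Lemma 14.** *A simple polytope whose two-dimensional faces are triangles or parallelograms is a product of simplices.*

The combinatorial version, with arbitrary quadrilaterals, is due to Wiemeler (see Yu and Masuda, 2016, Theorem 2.1). We need an affine isomorphism, and give a direct proof in Appendix B.2.

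## 6. Analysis for Specific Action Sets

### 6.1 Simplices

On a simplex, the universal and logarithmic barriers differ by a constant. Replicability on a simplex is governed by the sign of a mixed derivative, as in the Williams–Daly–Zachary theorem of discrete choice (see Anderson et al., 1992).

**Proposition 15.** *The entropic and logarithmic barriers of a segment or a triangle can be replicated. For the entropic barrier of $\operatorname{conv}(0,e_1,e_2)$, the perturbation has density*
$$p(\xi)=\mathbb E\prod_{i=0}^2(X_i-\mathbb EX_i),$$
*where $(X_1,X_2)$ has density proportional to $e^{-\langle\xi,x\rangle}$ on the triangle and $X_0=1-X_1-X_2$.*

*Proof sketch.* The difficulty is to show that $p\ge0$. Away from three lines, $p$ is a determinant that vanishes only if some conic is tangent to the exponential curve at three points. Rolle's theorem excludes this. See Appendix C.1.

**Proposition 16.** *Neither barrier can be replicated on a simplex of dimension at least three.*

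The logarithmic case is due to Hofbauer and Sandholm (2002). Appendix C.2 proves both cases. In high dimension, no other barrier reaches the optimal parameter either.

**Proposition 17.** *A simplex of dimension $d\ge300$ has no $d$-admissible distribution.*

*Proof.* Suppose that it has one, and let $\zeta_i=\langle\xi,v_i\rangle$ for vertices $v_0,\dots,v_{300}$. Apply the last inequality of Lemma 8 to the edge $[v_i,v_j]$, with $\langle\theta,v_j-v_i\rangle=-t$. This gives $\mathbb P(\zeta_j-\zeta_i>t)\le1/t$.

The number $B$ of indices $j$ with $\zeta_j>\zeta_0+100$ thus has mean at most $3$. The sequence $b\mapsto\binom{300-b}{120}$ is convex and nonincreasing. By Jensen's inequality, a uniformly random 120-element subset of $\{1,\dots,300\}$ avoids these indices with probability at least
$$\binom{297}{120}\Big/\binom{300}{120}=\frac{180\cdot179\cdot178}{300\cdot299\cdot298}>\frac15.$$
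So some fixed subset $S$ of this size satisfies $\mathbb P(\max_{j\in S}\zeta_j\le\zeta_0+100)>1/5$. Since $\mathbb P(\zeta_i<\zeta_0-10)\le1/10$,
$$\mathbb P\Big(\zeta_i+110\ge\max_{j\in S}\zeta_j\Big)>\frac1{10}\qquad(i\in S).$$

Let $G$ be the face spanned by $S$. Choose $u$ that takes a common value on the vertices of $G$ other than $v_i$, and is smaller by one at $v_i$. Then $s_G(u;\theta)=\mathbb P(a_G(\theta+\xi)=v_i)$, and we have shown that $s_G(u;-110u)>1/10$. By (3), $\mathbb P(a_G(\xi)=v_i)>1/120$. This cannot hold for all 120 indices. ∎

**Proof of Theorem 3.** Let $\mathcal S$ be the set of $k$ for which the $k$-simplex has a $k$-self-concordant perturbation. Propositions 15 and 17 give the stated inclusions. Independent perturbations on the factors prove the "if" direction.

Conversely, Proposition 11 shows that $K$ is a product of simplices $K_j$. Each block of $\nabla\mathcal R^*$ depends only on the corresponding block of $\theta$. Hence $\mathcal R$ is a sum of barriers on the factors, each replicated by a marginal of $\mathcal D$. The least parameter $\sup_\theta\theta^\top\nabla^2\mathcal R^*(\theta)\theta$ is additive over the factors. The factor $K_j$ contributes at least $\dim K_j$, so it contributes exactly $\dim K_j$.

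If the last assertion of the theorem failed, Lemma 7 would give a $d$-admissible distribution for $K$, contrary to Proposition 11. ∎

**Proof of Theorem 2.** Under (1) or (2) of the theorem, the perturbation has parameter $d$ and is tight. Under (3), let $u$ expose a vertex $v$ and put $x=x_K(\lambda u)$. As $\lambda\to\infty$, we have $x\to v$ and
$$\lambda s_K(u;\lambda u)=\langle\nabla\mathcal R(x),v-x\rangle=\sum_i\Big(1-\frac{\ell_i(v)}{\ell_i(x)}\Big)\longrightarrow d.$$
Equation (5) again gives tightness. In all three cases, $K$ is a product of simplices.

Up to constants, all three barriers are additive over products. For the universal barrier, this holds because the polar of a product is the free sum of the polars, whose volume is a fixed multiple of the product of their volumes. An additive barrier is replicable exactly when each summand is. Propositions 15 and 16 finish the proof. ∎

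### 6.2 The Permutahedron

**Proof of Theorem 4, part 1.** Write the permutahedron as $K=\sum_{0\le i<j\le d}[e_i,e_j]$, viewed inside its affine hull. Each summand is a translate of an edge of $K$, so $\int(\omega_i-\omega_j)_+\,d\sigma\ge1$ by Proposition 10. At the vertex $v=\sum_{i<j}e_j$,
$$\vartheta\ge m(K)-m(v)=\sum_{i<j}\int(\omega_i-\omega_j)_+\,d\sigma\ge\binom{d+1}2.$$

For the upper bound, take independent Cauchy variables $\xi_0,\dots,\xi_d$ of scale $\pi/2$, projected onto the hyperplane $\sum_i\xi_i=0$. Each difference has density $1/(\pi^2+t^2)$. Thus $x_K=\nabla\Phi$, where, up to a linear term,
$$\Phi(\theta)=\sum_{i<j}\psi(\theta_i-\theta_j),\qquad\psi''(t)=\frac1{\pi^2+t^2}.$$
We have $|\psi'''|\le2(\psi'')^{3/2}$ and $t^2\psi''(t)\le1$. So $\Phi$ is self-concordant, its Hessian is positive definite on the hyperplane, and $\theta^\top\nabla^2\Phi(\theta)\theta\le\binom{d+1}2$. Its conjugate is a barrier with this parameter on the range of $\nabla\Phi$. That range is an open convex subset of $K$ whose closure contains every vertex, by (4). It is therefore $\operatorname{int}K$. ∎

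### 6.3 A 0/1 Polytope

The idea is to find exponentially many faces that require tail mass in disjoint sets of directions.

**Proof of Theorem 4, part 2.** Write $\omega=(\omega',\omega'')\in\mathbb R^k\times\mathbb R^k$. Fixing the first block to $v\in\{0,1\}^k$ defines a face $G_v$ of $P_k$. It is a simplex, with vertices $(v,v)$ and the $k$ points obtained by flipping one bit of the second block. Let $F_v$ be its facet opposite to $(v,v)$. Then
$$\phi_{G_v}(\omega)-\phi_{F_v}(\omega)=\Big(\min_i\,(2v_i-1)\omega''_i\Big)_+.$$
For each $\omega$, this is positive for at most one $v$, and it never exceeds $|\omega''_1|$. Summing Proposition 10 over $v$ gives $\int|\omega''_1|\,d\sigma\ge2^k$. Exchanging the blocks gives $\int|\omega'_1|\,d\sigma\ge2^k$.

Let $c=(\frac12,\dots,\frac12)$. Any point with $v_1,w_1\in\{0,1\}$ and all other coordinates equal to $\frac12$ is the midpoint of two vertices of $P_k$. Hence
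$$\phi_{P_k}(\omega)-\langle c,\omega\rangle\ge\tfrac12\big(|\omega_1'|+|\omega_1''|\big).$$
Since $c$ is a convex combination of vertices, the left side has integral at most $\vartheta$ by Proposition 10. Thus $\vartheta\ge2^k$. ∎

## 7. Future Directions

The first open problem is to determine $\mathcal S$, starting with the tetrahedron. We have not optimized the constant 300.

Second, the polytope $P_k$ was designed for its lower bound. It would be interesting to know whether the cut or travelling salesman polytopes also require an exponential parameter.

Finally, a large $\vartheta$ can in principle be offset by a small estimator variance. The tail measure may help to determine the best product of the two, which is the quantity that enters the regret bound.

## Appendix A. Proofs of Results on Admissible Distributions

### A.1 Proof of Lemma 7

**Part 1.** By (1), the positive function $s(t)=s_K(u;\theta+tu)$, for $u\neq0$, satisfies $s'\ge-s^2$. Integrating $(1/s)'\le1$ gives the first inequality in (2). The second is the gap bound in (1).

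**Part 2.** Translate $K$ so that $r\mathbb B^d\subseteq K\subseteq\rho\mathbb B^d$. For a unit vector $u$, consider the event
$$\|\xi\|\ge\frac{4\rho t}r,\qquad\Big\|\frac{\xi}{\|\xi\|}+u\Big\|\le\frac r{2\rho}.$$
On this event, $z=tu+\xi$ satisfies $\|z/\|z\|+u\|\le r/\rho$. Since $\langle a_K(z),z/\|z\|\rangle\ge r$, we get $\langle a_K(z),u\rangle\le0$, while $\phi_K(u)\ge r$. The bound $s_K(tu;tu)\le\vartheta$ shows that the event has probability at most $\vartheta/(rt)$. Now take a union bound over an $r/(2\rho)$-net of the sphere.

**Part 3.** By Part 2, a subsequence of the perturbations $\xi_j$ converges in distribution to some $\xi$. Along it,
$$\Phi_j(\theta):=\mathbb E[\phi_{K_j}(\theta+\xi_j)-\phi_{K_j}(\xi_j)]\longrightarrow\Phi(\theta):=\mathbb E[\phi_K(\theta+\xi)-\phi_K(\xi)],$$
because the integrands are uniformly bounded and converge locally uniformly. The gradients $\nabla\Phi_j=\nabla\mathcal R_j^*$ are uniformly bounded, and uniformly Lipschitz by (1). Hence $\Phi$ is differentiable and $\nabla\Phi_j\to\nabla\Phi$.

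The sum of the one-sided derivatives of $\phi_K$ at $\theta+\xi$ in the directions $\pm e_i$ is nonnegative. Its expectation is zero, since $\Phi$ is differentiable. So $a_K(\theta+\xi)$ is almost surely well defined and $\nabla\Phi=x_K$. Both inequalities in (2) pass to the limit. ∎

### A.2 Proof of Lemma 8

Let $w$ expose $G$ in $K$, with $w=0$ if $G=K$. Applying (4) with integer $\lambda$ shows that $a_G(\theta+\xi)$ is almost surely well defined. It also gives $x_K(\theta+\lambda w)\to x_G(\theta)$ as $\lambda\to\infty$.

Choose $M$ so large that $u'=u+Mw$ attains its maximum over $K$ on $G$. For every $t\ge0$,
$$s_K(u';\theta+\lambda w+tu')\longrightarrow s_G(u;\theta+tu).$$
Thus the first inequality in (2) holds for $G$. If $u$ is not constant on $G$, then $s_G(u;\theta-tu)$ tends to $\phi_G(u)+\phi_G(-u)>0$ as $t\to\infty$. Applying the inequality at $\theta-tu$ shows that $s_G(u;\theta)>0$, and (3) follows.

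Next, let $u$ expose a facet $F$ of $G$. For large $\lambda$, (4) gives
$$s_G(\theta+\lambda u;\theta+\lambda u)=\phi_F(\theta)-\langle\theta,x_G(\theta+\lambda u)\rangle+\lambda s_G(u;\theta+\lambda u).$$
By (3), the limit inferior of the right side is at least $s_F(\theta;\theta)+1$. So $\sup_\theta s_G(\theta;\theta)$ decreases by at least one on passing to a facet. Induction on the codimension finishes the proof. ∎

## Appendix B. Proofs of the Rigidity Results

### B.1 Proof of Lemma 12

**Step 1: Coordinates.** Let $G$ be a two-dimensional face and $e$ an edge of $G$. Choose affine coordinates in which $e=[0,1]\times\{0\}$ and
$$G=\{(r,t):\ 0\le t\le1,\ \alpha(t)\le r\le\beta(t)\}.$$
The functions $\alpha$ and $\beta$ are piecewise linear, and are convex and concave respectively. Put $\ell=\beta-\alpha$. Parallel edges have equal lengths, so $\ell(1)\le\ell(0)=1$. We will show that $\ell'(0)\le0$.

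Up to a constant, a vector $z$ acts on $G$ as $p(z)r+q(z)t$, where $p$ and $q$ are independent linear forms. Choose $\theta_\varepsilon$, affine in $\varepsilon$, with $(p,q)(\theta_\varepsilon)=(\varepsilon,-1)$, and let $u=\theta_0$. Then $\phi_G(u)-\langle u,a\rangle$ is the height $t$ of the point $a$. For small $|\varepsilon|$, every maximizer of $\theta_\varepsilon$ lies in $e$.

**Step 2: The function $\Lambda$.** The maximum of $z$ over the slice at height $t$ is concave in $t$, with derivative
$$g_t(z)=q(z)+\beta'(t)\,p(z)_+-\alpha'(t)\,(-p(z))_+.$$
When $a_G(z)$ is unique, its height is therefore $\int_0^1\mathbf 1\{g_t(z)>0\}\,dt$.

For small $|\varepsilon|$, all slopes of $\lambda\mapsto g_t(\omega+\lambda\theta_\varepsilon)$ are at most $-1/2$. Let $\lambda_t(\varepsilon,\omega)$ be the positive part of its unique zero. This is positively homogeneous in $\omega$. For $\|\omega\|\le1$, it is bounded and Lipschitz in $(\varepsilon,\omega)$, uniformly in $t$. Lemma 9 thus applies to $u$ and $\theta_\varepsilon$ with
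$$\Lambda_\varepsilon(\omega)=\int_0^1\lambda_t(\varepsilon,\omega)\,dt.$$
Put $J(\varepsilon)=\int\Lambda_\varepsilon\,d\sigma$. Tightness gives $J(0)=m(G)-m(e)=1$.

**Step 3: An upper bound on the kink.** If $p(\omega)>0$, then for $|\varepsilon|$ small enough, depending on $\omega$,
$$\lambda_t(\varepsilon,\omega)=\frac{g_t(\omega)_+}{1-\varepsilon\beta'(t)}.$$
If $p(\omega)<0$, the same holds with $\alpha'$. In both cases, $\Lambda_\varepsilon+\Lambda_{-\varepsilon}-2\Lambda_0=O(\varepsilon^2)$ at $\omega$.

If $p(\omega)=0$ and $\varepsilon>0$, then
$$\lambda_t(\varepsilon,\omega)=\frac{q(\omega)_+}{1-\varepsilon\beta'(t)},\qquad\lambda_t(-\varepsilon,\omega)=\frac{q(\omega)_+}{1+\varepsilon\alpha'(t)}.$$
The Lipschitz bound permits dominated convergence, which gives
$$\lim_{\varepsilon\downarrow0}\frac{J(\varepsilon)+J(-\varepsilon)-2J(0)}\varepsilon=\big(\ell(1)-\ell(0)\big)\int_{\{p=0\}}q_+\,d\sigma\le0.\tag{7}$$

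**Step 4: A lower bound on the kink.** For small $\varepsilon>0$, write $\theta_\varepsilon=w+(1-\varepsilon\beta'(0))u$. Then $(p,q)(w)=\varepsilon(1,-\beta'(0))$, so $w$ exposes the edge $e'$ adjacent to $e$ on the right. By (4) and Lemma 8, $s_G(u;\lambda w)\to s_{e'}(u;0)>0$. Inequality (3) now gives, for large $\lambda$,
$$\frac1{s_G(u;\lambda\theta_\varepsilon)}\le\lambda(1-\varepsilon\beta'(0))+O(1).$$
By Lemma 9, $J(\varepsilon)\ge1/(1-\varepsilon\beta'(0))$. The same argument on the left gives $J(-\varepsilon)\ge1/(1+\varepsilon\alpha'(0))$. Since $J(0)=1$, the limit in (7) is at least $\ell'(0)$. Hence $\ell'(0)\le0$.

**Step 5: Counting angles.** We have shown that the interior angles at the two ends of any edge sum to at most $\pi$. If $G$ has $k$ edges, summing gives $2(k-2)\pi\le k\pi$, so $k\le4$. For $k=4$, every inequality is an equality, and $G$ is a parallelogram. ∎

### B.2 Proof of Lemma 14

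Fix a vertex $v$, and choose coordinates in which $v=0$ and its neighbors are $e_1,\dots,e_d$. For $i\ne j$, write $i\sim j$ if the face spanned by $0,e_i,e_j$ is a triangle. Otherwise it is a parallelogram, and $e_i+e_j\in K$.

By simplicity, the edge vectors at $e_j$ are $-e_j$, the vectors $e_i-e_j$ with $i\sim j$, and the remaining $e_i$. The form $x_j+\sum_{i\sim j}x_i$ increases along none of them, so it is at most $1$ on $K$. If $i\sim j\sim l$ with $i\neq l$, this excludes $e_i+e_l$ from $K$, and so $i\sim l$. The indices thus split into classes $C$, and
$$K\subseteq P_v:=\Big\{x\ge0:\ \sum_{i\in C}x_i\le1\text{ for every class }C\Big\}.$$
This is a product of simplices. It has the same edges as $K$ at $v$ and at every neighbor $v'$ of $v$.

In the edge coordinates at $v'$, both $P_v$ and $P_{v'}$ have the displayed form, for two partitions. If two indices lie in different classes for $P_{v'}$, then the sum of their basis vectors belongs to $K\subseteq P_v$. They therefore lie in different classes for $P_v$. It follows that $P_{v'}\subseteq P_v$, and equality follows by symmetry.

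So $P=P_v$ does not depend on $v$. Every vertex of $K$ is a vertex of $P$ with the same neighbors. The graph of $P$ is connected, hence $K=P$. ∎

## Appendix C. Proofs of Results on Simplices

### C.1 Proof of Proposition 15

On $[0,1]$, the function $(\mathcal R^*)'$ increases smoothly from $0$ to $1$. It suffices to take $\mathbb P(\xi>-\theta)=(\mathcal R^*)'(\theta)$.

**Step 1: Reduction to a sign.** For the triangle, use barycentric coordinates and define, for $\theta\in\mathbb R^3$,
$$\Psi(\theta)=\sup_b\{\langle\theta,b\rangle-\mathcal R(b)\},\qquad b_i=\partial_i\Psi,\qquad\kappa=\partial_0\partial_1\partial_2\Psi.$$
The function $\kappa$ is symmetric and is invariant under adding a multiple of $\mathbf 1$.

Suppose that $\kappa\ge0$, and give $\mathbb R^3/\mathbb R\mathbf 1$ the density $\kappa(-\xi)$ in the chart $\xi_0=0$. This measure is invariant under permutations of the coordinates. The set where vertex $0$ maximizes $\theta+\xi$ has measure
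$$\int_{\theta_1-\theta_0}^\infty\int_{\theta_2-\theta_0}^\infty\partial_1\partial_2b_0(0,s_1,s_2)\,ds_2\,ds_1=b_0(\theta).$$
The boundary terms vanish because (1) gives $b_0(0,s_1,s_2)\max(s_1,s_2)\le\vartheta$. By symmetry, the same identity holds for the other vertices. The total mass is then $1$, and the measure replicates $\mathcal R$.

**Step 2: The logarithmic barrier.** Here $b_i=1/(\lambda-\theta_i)$, where $\lambda$ is determined by $\sum_ib_i=1$. With $S_k=\sum_ib_i^k$, we have $\partial_jb_i=b_i^2(\delta_{ij}-b_j^2/S_2)$. Differentiating once more gives
$$\kappa=\frac{2b_0^2b_1^2b_2^2\,(S_2-S_3)}{S_2^3}>0.$$

**Step 3: The entropic barrier.** Now $\Psi$ is a log-Laplace transform, so $\kappa$ is the third joint cumulant in the statement. At $\theta=0$, the uniform distribution has $\mathbb EX_0X_1X_2=1/60$ and $\mathbb EX_0X_1=1/12$. Hence
$$\kappa(0)=\frac1{60}-\frac1{12}+\frac2{27}=\frac1{135}>0.$$
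Each of the six regions with distinct, ordered coordinates is connected and has $0$ in its closure. It therefore suffices to show that $\kappa(\theta)\ne0$ when the $\theta_i$ are distinct.

Let $\gamma(t)=(1,t,e^t)$. The Hermite–Genocchi formula for divided differences gives
$$e^{\Psi(\theta)}=\text{const}\cdot\frac{\det(\gamma(\theta_0),\gamma(\theta_1),\gamma(\theta_2))}{\prod_{i<j}(\theta_j-\theta_i)}.$$
The denominator does not contribute to $\kappa$, since each factor involves only two variables. Write $\gamma'(\theta_j)=\sum_iA_{ij}\gamma(\theta_i)$. The mixed derivative involves only the value and first derivative of each column. Thus $\kappa$ is the coefficient of $\varepsilon_0\varepsilon_1\varepsilon_2$ in $\ln\det(I+A\operatorname{diag}\varepsilon)$, namely
$$\kappa=A_{01}A_{12}A_{20}+A_{02}A_{21}A_{10}=\det\begin{pmatrix}0&A_{20}&A_{10}\\A_{21}&0&A_{01}\\A_{12}&A_{02}&0\end{pmatrix}.$$

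Let $l_0,l_1,l_2$ be the basis of $\operatorname{span}(1,t,e^t)$ with $l_i(\theta_j)=\delta_{ij}$. Then $l_i'(\theta_j)=A_{ij}$. If $\kappa=0$, take a nonzero vector $c$ in the kernel of the displayed matrix. The function
$$g=c_0l_1l_2+c_1l_0l_2+c_2l_0l_1$$
then satisfies $g(\theta_j)=g'(\theta_j)=0$ for $j=0,1,2$.

On the other hand, $g$ is a nonzero quadratic form evaluated on $\gamma$. It is therefore a nonzero combination of $1,t,t^2,e^t,te^t,e^{2t}$. Such a function has at most five real zeros, counted with multiplicity. Indeed, six zeros would give three zeros of $e^{-t}g'''\in\operatorname{span}(1,t,e^t)$ by Rolle's theorem. This forces $g'''=0$, and then $g=0$. So $\kappa\ne0$. ∎

### C.2 Proof of Proposition 16

Take the simplex $\operatorname{conv}(0,e_1,\dots,e_k)$, and let $b(T)$ be the barycentric weight of vertex $0$ in $\nabla\mathcal R^*(-T)$. If $\mathcal R$ is replicated, then $b(T)=\mathbb P(\xi_j\le T_j\text{ for all }j)$ is a distribution function.

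Let $T_4,\dots,T_k\to\infty$. The limit is again a distribution function, and it equals the function $b$ of the tetrahedron. For the entropic barrier, this follows by substituting $x_j=z_j/T_j$ for $j\geq4$ and using dominated convergence. For the logarithmic barrier, it follows from the equation
$$b+\sum_j\frac1{T_j+1/b}=1.\tag{8}$$
It suffices to show, for $k=3$, that $\partial_1\partial_2\partial_3b(t,t,t)<0$ for large $t$.

**The entropic barrier.** For positive $T$,
$$\int_Ke^{-\langle T,x\rangle}dx=\frac{1-q(T)}{T_1T_2T_3},\qquad q(T)=T_1T_2T_3\int_{x\ge0,\ \sum x_j>1}e^{-\langle T,x\rangle}dx.$$
Hence $b=1-\sum_j1/T_j+\sum_j\partial_j\ln(1-q)$. At $(t,t,t)$, every derivative of $q$ of order at most four is $O(t^2e^{-t})$. The terms in which a derivative falls on $T_1T_2T_3$ are $O(te^{-t})$. Therefore
$$\partial_1\partial_2\partial_3b=-t^3\int_{x\ge0,\ \sum x_j>1}x_1x_2x_3\Big(\sum_jx_j\Big)e^{-t\sum_jx_j}dx+O(te^{-t}).$$
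The integral equals $\frac1{120}\int_1^\infty r^6e^{-tr}dr$. The derivative is thus $-t^2e^{-t}/120+O(te^{-t})$, which is negative for large $t$.

**The logarithmic barrier.** Put $\varepsilon_j=1/T_j$ and $p_r=\sum_j\varepsilon_j^r$. By (8), $b$ is analytic near $\varepsilon=0$, with
$$b=1-p_1+p_2+(p_1p_2-p_3)+(p_1^2p_2-p_2^2-2p_1p_3+p_4)+O(\|\varepsilon\|^5).$$
The displayed terms involving all three variables sum to $2\varepsilon_1\varepsilon_2\varepsilon_3p_1$. So the mixed derivative in $T$ is $-12t^{-7}+O(t^{-8})$, which is again negative for large $t$. ∎

## Appendix D. Proof of Corollary 5

Let $H_t=\nabla^2\mathcal R^*(-\eta\sum_{s<t}\hat y_s)$. Lévy et al. (2025, Section 5.3) prove the following. If the second moment of the action is nonsingular at every $\theta$, and $2\eta\|\hat y_t\|_{H_t}\le1$ almost surely for all $t$, then
$$R_n\le\frac{\vartheta\ln n}\eta+\eta\sum_t\mathbb E\|\hat y_t\|_{H_t}^2+2.\tag{9}$$

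Fix a round. Let $x$ and $C$ be the conditional mean and covariance of the action $a$, so that $Q=C+xx^\top$. In product coordinates, $C$ and $H$ are block diagonal.

**Step 1: The variance.** On each factor, $H$ is the covariance of an exponentially tilted uniform point $X$ with mean $x$. Round $X$ to a vertex according to its barycentric coordinates. The result has the law of $a$, because a distribution on the vertices of a simplex is determined by its mean. The law of total variance gives $0\prec H\preceq C\preceq Q$. Hence $\mathbb E\|\hat y\|_H^2\le\operatorname{tr}(HQ^{-1})\le d$.

**Step 2: The almost sure bound.** Put $g=C^{-1}(a-x)$, $w=C^{-1}x$ and $\chi=\langle x,w\rangle$. Then
$$Q^{-1}a=g+\frac{1-\langle x,g\rangle}{1+\chi}\,w.$$

On one factor, let $b_i$ be the barycentric coordinate of the vertex $v_i$, and let $\pi_i=b_i(x)$. Then $C^{-1}(v_i-x)=\nabla b_i/\pi_i$, whose $H$-norm is at most $1$ by (1). The vertices average to $0$, so the block of $w$ also has norm at most $1$. Summing squared norms over the factors and using $H\preceq C$ gives
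$$\|g\|_H\le\sqrt d,\qquad\|w\|_H\le\min(\sqrt d,\sqrt\chi).$$

On factor $j$, let $v_I$ be the played vertex and $o=b_I(0)\in\{\frac12,\frac13\}$. This factor contributes $\delta_j=1-o/\pi_I$ to $\langle x,g\rangle$. Its contribution to $\chi$ is
$$\chi_j=\sum_i\frac{(o-\pi_i)^2}{\pi_i}\ge\frac{\delta_j^2}{3(1+|\delta_j|)}.$$
Thus $|\delta_j|\le3\chi_j+\sqrt{3\chi_j}$, and $|\langle x,g\rangle|\le3\chi+\sqrt{3d\chi}$. Combining these bounds,
$$\|\hat y\|_H\le\|Q^{-1}a\|_H\le(4+\sqrt3)\sqrt d<6\sqrt d.$$
The assumption $n/\ln n\ge144d$ now allows us to apply (9) with $\vartheta=d$, which gives the claimed bound. ∎
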